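# A Square-Root Speedup of Safe Screening for L₁-Regularized L₂-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection for the L₁-regularized L₂-SVM fits one model for each value on a grid of regularization parameters. Zhao, Liu, and Cox remove inactive features by enclosing the next dual solution in a ball. Their rule, like later sequential rules, spends one pass over the data on each grid value. This paper improves the trade-off between cost and radius by a polynomial factor. The center of the ball is rounded to a randomly shifted lattice, and a sample is read only when its rounded coordinate changes. For arbitrary dense data with $n$ samples and $m\ge n$ features, the amortized screening cost falls from $O(mn)$ to $\tilde O(m\sqrt n)$ per grid value, with a small error probability. Two certified versions always return exact solutions. One shrinks the radius by a factor of order $\sqrt{n/\log(mn)}$ at the original screening cost, using additional reduced solves. The other keeps the original grid and the amortized speedup, using fast matrix multiplication. A lower bound shows that the rounding rule is optimal, up to the word size, among online feature-wise rules.

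**Keywords:** Screening, sparse support vector machine, model selection, randomized rounding.

## 1 Introduction

The L₁-regularized support vector machine (SVM) selects features while it fits a classifier. Its regularization parameter is usually chosen by training on a grid of values, which is expensive for large data. Safe screening [2] lowers this cost by removing features that must have zero weight. For the squared hinge loss, Theorem 1 of Zhao, Liu, and Cox [1] uses the previous dual solution to build a ball that contains the next one. Testing all features against this ball takes one pass over the data. A solver that sees only the retained features does not supply the required inner products for the others.

Much related work has refined the region that contains the dual solution. Examples are EDPP [3], Sasvi [4], Gap Safe [5], Dynamic Sasvi [6], and RYU [7]. Used along a grid, these rules also take a pass per grid value. Inserting intermediate values shrinks the region [8], but each inserted value takes another pass. Look-ahead rules [9] and structured approximations of the data matrix [10] save work when margins are large or the matrix has suitable structure.

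In this paper, the cost is reduced without such assumptions. Table 1 summarizes the results for dense data, and Section 3 also covers sparse data. Section 4 proves that an online rule that handles features separately cannot do much better, and that such a rule gains at most the word size if it must never err. As in [1], screening time is counted separately from solver time.

**Table 1.** Expected screening time for $k$ values equally spaced in $1/\lambda$, with $m\ge n$. Here $l_t$ is the radius of [1] at step $t$, $\gamma>0$ is any constant, and $\tilde O$ hides logarithms.

| Method | Time | Radius tested | Solves per value | Exact output |
|---|---|---|---|---|
| Ball test of [1] | $O(kmn)$ | $l_t$ | 1 | always |
| Corollary 1 | $\tilde O(mn+km\sqrt n)$ | $l_t+\gamma l_1$ | 1 | with high probability |
| Theorem 4(a) | $O(kmn)$ | $\tilde O(l_t/\sqrt n)$ | $O(\sqrt n)$ | always |
| Theorem 4(b) | $\tilde O(mn^{1.1}+km\sqrt n)$ | $l_t+\gamma l_1$ | 1 | always |

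In the last three rows, the radii and the numbers of solves hold with high probability.

Several tools are borrowed. Rounding with a random shift is subtractive dithering [11]. Updating a product only where a rounded input changes appears in sigma-delta networks [12]. Randomized tracking of slowly changing products gives a related square-root saving for matrix games [13] and is used in interior point methods [14]. The contributions here are the resulting guarantees for screening, the analysis of the radii behind them, and the SVM paths that prove the lower bound.

## 2 L₁-Regularized L₂-SVM

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ be samples with labels $y_i\in\{-1,+1\}$. The primal problem is

$$\min_{\mathbf w,b}\ \frac12\sum_{i=1}^n\max\bigl(0,1-y_i(\mathbf w^\top\mathbf x_i+b)\bigr)^2+\lambda\|\mathbf w\|_1. \tag{1}$$

Let $\mathbf f_j\in\mathbb R^n$ be feature $j$ with its $i$th entry multiplied by $y_i$, and assume $\mathbf f_j\ne\mathbf 0$. Unmarked norms are Euclidean. With $s=1/\lambda$, the dual solution $\boldsymbol\theta(s)$ is the projection of $s\mathbf 1$ onto

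$$D=\{\boldsymbol\theta\succcurlyeq\mathbf 0:\ \mathbf y^\top\boldsymbol\theta=0,\ |\mathbf f_j^\top\boldsymbol\theta|\le1\text{ for all }j\}.$$

Every optimal $(\mathbf w,b)$ satisfies

$$\theta_i(s)=s\max\bigl(0,1-y_i(\mathbf w^\top\mathbf x_i+b)\bigr), \tag{2}$$

and has $w_j=0$ whenever $|\mathbf f_j^\top\boldsymbol\theta(s)|<1$ [1, Section 2].

A *reduced solve* on a list $\mathcal L$ returns exact primal and dual solutions of Eq. (1) restricted to the features in $\mathcal L$. Two standard facts are used.

- **(F1)** If $\mathcal L$ contains every $j$ with $|\mathbf f_j^\top\boldsymbol\theta(s)|=1$, the returned dual vector is $\boldsymbol\theta(s)$. Indeed, deleting slack constraints does not change a projection.
- **(F2)** If the returned dual vector lies in $D$, it is $\boldsymbol\theta(s)$. The two optimal values then agree, so the returned primal solution, padded with zeros, solves Eq. (1).

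Let $r_i\ge1$ be the number of stored entries of sample $i$, and define

$$N=\sum_i r_i,\qquad \nu=\Bigl(\sum_i r_i^2\Bigr)^{1/2}.$$

One pass costs $O(N)$, written $O(mp)$ in [1] with $p=N/m$. Since $r_i\le m$, it holds that $\nu\le m\sqrt p$. When all samples have equal length, as in dense data, $\nu=N/\sqrt n$. Running times count operations on real numbers, including floors and uniform random draws.

## 3 Safe Screening for L₁-Regularized L₂-SVM

The aim is to replace the cost $N$ per grid value by roughly $\nu$. This requires a bound on how far the centers of the balls move, and a way to follow them at a cost proportional to that distance.

### 3.1 Constructing the Balls

Fix a grid $0<s_0<\dots<s_k$. Write $\boldsymbol\theta_t=\boldsymbol\theta(s_t)$ and $\Delta_t=s_t-s_{t-1}$, and assume that $\boldsymbol\theta_0$ is known. Define

$$\mathbf g_t=s_t\mathbf 1-\boldsymbol\theta_t,\qquad \mathbf a_t=\mathbf g_t/\|\mathbf g_t\|,\qquad \mathbf v_t=\mathbf 1-(\mathbf a_t^\top\mathbf 1)\mathbf a_t,$$

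with $\mathbf a_t=\mathbf 0$ when $\mathbf g_t=\mathbf 0$. The ball of [1] has center and radius

$$\mathbf c_t=\boldsymbol\theta_{t-1}+\tfrac12\Delta_t\mathbf v_{t-1},\qquad l_t=\tfrac12\Delta_t\|\mathbf v_{t-1}\|. \tag{3}$$

The variational inequality for a projection reads

$$\mathbf a_t^\top(\boldsymbol\theta-\boldsymbol\theta_t)\le0\quad\text{for all }\boldsymbol\theta\in D. \tag{4}$$

Taking $\boldsymbol\theta=\mathbf 0$ shows that $s_t\mathbf a_t^\top\mathbf 1=\|\mathbf g_t\|+\mathbf a_t^\top\boldsymbol\theta_t\ge0$.

**Proposition 1** ([1, Theorem 1]). *It holds that $\|\boldsymbol\theta_t-\mathbf c_t\|\le l_t$.*

*Proof.* Let $\boldsymbol\delta=\boldsymbol\theta_t-\boldsymbol\theta_{t-1}=\Delta_t\mathbf 1+\mathbf g_{t-1}-\mathbf g_t$. Eq. (4) gives $\mathbf a_{t-1}^\top\boldsymbol\delta\le0\le\mathbf a_t^\top\boldsymbol\delta$. Therefore $\|\boldsymbol\delta\|^2\le\Delta_t\mathbf 1^\top\boldsymbol\delta\le\Delta_t\mathbf v_{t-1}^\top\boldsymbol\delta$. Completing the square proves the claim. □

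The next theorem compares these radii with $l=\frac12(s_k-s_0)\|\mathbf v_0\|$, the radius for a single jump from $s_0$ to $s_k$. If $l=0$, the dual solution is constant, so $l>0$ is assumed below.

**Theorem 1.** *The norms $\|\mathbf v_t\|$ are nonincreasing, and*

$$\sum_{t=2}^k\|\mathbf c_t-\mathbf c_{t-1}\|\le2\sum_{t=1}^kl_t\le2l.$$

*On an equally spaced grid, $l/k=l_1\ge l_2\ge\dots\ge l_k$.*

*Proof.* Substituting the expression for $\boldsymbol\delta$ into $\mathbf a_{t-1}^\top\boldsymbol\delta\le0\le\mathbf a_t^\top\boldsymbol\delta$ and applying the Cauchy–Schwarz inequality gives

$$0\le\Delta_t\,\mathbf a_{t-1}^\top\mathbf 1\le\|\mathbf g_t\|-\|\mathbf g_{t-1}\|\le\Delta_t\,\mathbf a_t^\top\mathbf 1.$$

Hence $\|\mathbf v_t\|^2=n-(\mathbf a_t^\top\mathbf 1)^2$ is nonincreasing, and the claims about the radii follow from Eq. (3). Finally, $\boldsymbol\theta_{t-1}$ is at distance $l_t$ from $\mathbf c_t$ and at most $l_{t-1}$ from $\mathbf c_{t-1}$. Thus $\|\mathbf c_t-\mathbf c_{t-1}\|\le l_t+l_{t-1}$. □

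### 3.2 Computing the Upper Bound by Rounding

For a radius $R$, let

$$\mathcal B_t(R)=\{j:\ |\mathbf f_j^\top\mathbf c_t|+R\|\mathbf f_j\|\ge1\}.$$

The pre-screening step of [1] computes $\mathcal B_t(l_t)$. Its cost comes from the products $\mathbf f_j^\top\mathbf c_t$. To approximate them, fix $h>0$, draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[0,1)$, and define

$$Q(\mathbf c)_i=h\bigl(\lfloor c_i/h+\sigma_i\rfloor-\sigma_i+\tfrac12\bigr). \tag{5}$$

The same shifts are used for all vectors. The following properties of dithering are standard.

**Theorem 2.** *For fixed $\mathbf c,\mathbf c',\mathbf f\in\mathbb R^n$ and $\tau>0$,*

$$\Pr\bigl[|\mathbf f^\top(Q(\mathbf c)-\mathbf c)|>\tau\|\mathbf f\|\bigr]\le2e^{-2\tau^2/h^2}, \tag{6}$$

$$\mathbb E\sum_{i:\,Q(\mathbf c)_i\ne Q(\mathbf c')_i}r_i\ \le\ \frac{\nu\|\mathbf c-\mathbf c'\|}{h}. \tag{7}$$

*Proof.* The fractional parts of $c_i/h+\sigma_i$ are independent and uniform. So the errors $Q(\mathbf c)_i-c_i$ are independent and uniform on $(-h/2,h/2]$, and Eq. (6) is Hoeffding's inequality. The $i$th floors for $\mathbf c$ and $\mathbf c'$ differ with probability $\min(1,|c_i-c_i'|/h)$. Multiplying by $r_i$, summing, and applying the Cauchy–Schwarz inequality gives Eq. (7). □

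The rounding error has length of order $h\sqrt n$, but its component along a given feature is only of order $h$. The lattice can therefore be so coarse that few coordinates change in a step.

### 3.3 The Screening Algorithm

Algorithm 1 maintains a rounded center $\tilde{\mathbf c}$ and the scores $S_j=\mathbf f_j^\top\tilde{\mathbf c}$.

> **Algorithm 1.** Screening with a rounded center
>
> **Input:** the data, the grid, $\boldsymbol\theta_0$, a tolerance $\tau>0$, and $0<\eta\le1/(2k)$.
>
> Set $\Lambda=\ln(2mk/\eta)$ and $h=\tau\sqrt{2/\Lambda}$. Draw the shifts and compute all $\|\mathbf f_j\|$. Set $\tilde{\mathbf c}=\mathbf 0$ and all $S_j=0$. For $t=1,\dots,k$:
>
> 1. Compute $\mathbf c_t$ and $l_t$ by Eq. (3) from the latest dual vector.
> 2. For each $i$ with $Q(\mathbf c_t)_i\ne\tilde c_i$, read sample $i$ and add $f_{ji}(Q(\mathbf c_t)_i-\tilde c_i)$ to $S_j$ for each stored entry $j$. Then set $\tilde{\mathbf c}=Q(\mathbf c_t)$.
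> 3. Set $\mathcal L_t=\{j:|S_j|+(l_t+\tau)\|\mathbf f_j\|\ge1\}$.
> 4. Perform a reduced solve on $\mathcal L_t$ at $s_t$.

**Theorem 3.** *For every data set and grid, with probability at least $1-\eta$, Algorithm 1 returns optimal solutions at all grid values and*

$$\mathcal B_t(l_t)\subseteq\mathcal L_t\subseteq\mathcal B_t(l_t+2\tau)\quad\text{for all }t. \tag{8}$$

*Its expected screening time is*

$$O\Bigl(N+k(m+n)+\frac{\nu\sqrt\Lambda}{\tau}\sum_{t=1}^kl_t\Bigr).$$

*Proof.* Projections are unique, so the true centers $\mathbf c_t$ depend only on the data and the grid. They do not depend on the shifts. By Eq. (6) and a union bound, the event

$$\mathcal E:\quad|\mathbf f_j^\top(Q(\mathbf c_t)-\mathbf c_t)|\le\tau\|\mathbf f_j\|\quad\text{for all }j,t$$

has probability at least $1-2mke^{-\Lambda}=1-\eta$.

Assume $\mathcal E$, and assume inductively that the algorithm holds $\boldsymbol\theta_{t-1}$. It then computes the true $\mathbf c_t$ and $l_t$, and Step 2 makes $S_j=\mathbf f_j^\top Q(\mathbf c_t)$. This gives Eq. (8). By Proposition 1, $\mathcal B_t(l_t)$ contains every $j$ with $|\mathbf f_j^\top\boldsymbol\theta_t|=1$. By (F1) and (F2), Step 4 returns $\boldsymbol\theta_t$ and an optimal primal solution.

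Initialization and the first step cost $O(N)$. Each later step costs $O(m+n)$ plus the number of entries read in Step 2. On $\mathcal E$, the total number of these entries is

$$U=\sum_{t=2}^k\ \sum_{i:\,Q(\mathbf c_t)_i\ne Q(\mathbf c_{t-1})_i}r_i,$$

where $U$ is defined using the true centers. Eq. (7) and Theorem 1 give $\mathbb E[U\mathbb 1_{\mathcal E}]\le\mathbb EU\le2\nu\sum_tl_t/h$. Outside $\mathcal E$, at most $kN$ entries are read, which adds at most $\eta kN\le N$ to the expectation. □

Since $l$ is known in advance and $\sum_tl_t\le l$, the tolerance can be chosen as follows.

**Corollary 1.** *Let $0<\gamma\le1$ and $\tau=\gamma l/(2k)$. The expected screening time is*

$$O\bigl(N+k(m+n+\nu\sqrt\Lambda/\gamma)\bigr).$$

*On an equally spaced grid, the outer radius in Eq. (8) is $l_t+\gamma l_1$.*

The corresponding cost in [1] is $O(kN)$. Algorithm 1 can also serve as a pre-screening step for a sharper safe test, which is then evaluated only on $\mathcal L_t$. By Eq. (8), applying the tests of [1] in this way reproduces exactly the lists of [1]. Applying any other safe test leaves a subset of the features that this test alone would leave.

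### 3.4 Certifying the Result

An error of Algorithm 1 can be detected through (F2). Checking only the last dual vector gives a smaller radius for the price of one pass. Checking all dual vectors in batches preserves the speedup on the whole grid.

**Theorem 4.** *(a) Let $\lambda_1>\lambda_2$, let the dual solution at $\lambda_1$ be known, and let $l$ be the radius of [1] for this step. Let $K\ge1$ be an integer and $0<\eta\le1/(2K)$. There is a procedure that always returns an optimal solution at $\lambda_2$, in expected screening time*

$$O\Bigl(N+K\bigl(m+n+\nu\sqrt{\ln(2mK/\eta)}\bigr)\Bigr).$$

*With probability at least $1-\eta$, it makes $K$ reduced solves, and the solve at each parameter $s$ receives only features with*

$$|\mathbf f_j^\top\boldsymbol\theta(s)|\ge1-\frac{3l}{K}\|\mathbf f_j\|. \tag{9}$$

*(b) Let $m\ge n$, and take the setting of Corollary 1. There is a procedure that always returns optimal solutions at all $k$ grid values, in expected screening time*

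$$O\bigl(mn^{1.1}+km\sqrt{n\Lambda}/\gamma\bigr).$$

*With probability at least $1-\eta$, it makes $k$ reduced solves, on lists that satisfy Eq. (8).*

*Proof.* (a) Divide $[1/\lambda_1,1/\lambda_2]$ into $K$ equal parts and run Algorithm 1 with $\tau=l/(2K)$. Check in one pass whether the last dual vector lies in $D$. If it does not, repeat with fresh shifts. An accepted result is optimal by (F2).

Each attempt is accepted with probability at least $1/2$, so the expected time is at most twice that of one attempt. Theorem 1 gives $l_t\le l/K$, and the time bound follows from Theorem 3. Under Eq. (8), every $j\in\mathcal L_t$ satisfies

$$|\mathbf f_j^\top\boldsymbol\theta_t|\ge|\mathbf f_j^\top\mathbf c_t|-l_t\|\mathbf f_j\|\ge1-(2l_t+2\tau)\|\mathbf f_j\|,$$

which implies Eq. (9).

(b) Run Algorithm 1, check all $k$ dual vectors, and repeat on failure. The check is the product of an $m\times n$ matrix and an $n\times k$ matrix. An $n\times n$ matrix can be multiplied by an $n\times\lceil n^{0.6}\rceil$ matrix in $O(n^{2.1})$ arithmetic operations [15, Table 3]. Splitting into such blocks costs

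$$O\bigl((m/n)(1+k/n^{0.6})\,n^{2.1}\bigr)=O(mn^{1.1}+km\sqrt n).$$

Add the bound of Corollary 1, use $N\le mn$ and $\nu\le m\sqrt n$, and argue as in (a). □

One pass of the ball test of [1] guarantees Eq. (9) with $2l$ in place of $3l/K$. For comparison, take dense data with $m\ge n\ge2$ and $\ln(mn)\le n$, and choose

$$K=\bigl\lceil\sqrt{n/\ln(mn)}\bigr\rceil,\qquad\eta=1/(2mn).$$

Part (a) then also takes $O(mn)$ screening time, while its tolerance is smaller by a factor of order $\sqrt{n/\ln(mn)}$.

The gain matters at the usual statistical scale, where $\|\mathbf f_j\|^2=n$ and $\lambda_2\ge\sqrt{n\ln(mn)}$. Since $l\le\frac12(1/\lambda_2-1/\lambda_1)\sqrt n$,

$$\frac{3l}{K}\|\mathbf f_j\|\le\frac32\Bigl(1-\frac{\lambda_2}{\lambda_1}\Bigr).$$

This bound does not depend on the dimensions, and it has the same order as the margin used by the heuristic strong rule [17]. The corresponding bound for the ball test is $(1-\lambda_2/\lambda_1)\sqrt{n/\ln(mn)}$.

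## 4 Worst-Case Study

This section shows that both the factor $\sqrt n$ and the dependence on the error probability are necessary for rules that decide online and treat features separately.

### 4.1 Setup

Let $n=4d$. Give the first $2d$ samples label $+1$ and the others label $-1$, and use the grid $s_t=16+2t/k$.

A *feature-wise rule* gives each feature a private memory of $2^W$ cells of $W$ bits. The initial content is an arbitrary function of the feature and a random seed. At step $t$, the rule receives the seed and the exact solutions $\boldsymbol\theta_0,\dots,\boldsymbol\theta_{t-1}$. These select a finite decision tree, which reads and writes cells and then keeps or discards the feature. Each read or write is a *probe*. Preprocessing and all other computation are free.

The rule is *$(\eta,C)$-valid* if the following hold for every data set with these labels and every feature $\mathbf f$ in it.

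1. For each $t$, if $\mathbf f$ has nonzero weight in every optimal solution at $s_t$, it is discarded at step $t$ with probability at most $\eta$.
2. If $|\mathbf f^\top\boldsymbol\theta_t|<1-Cl_1\|\mathbf f\|$ for all $t$, it is discarded at every step with probability at least $3/4$.

Counting one cell per stored number, the ball test of [1] is $(0,2)$-valid and makes $O(kn)$ probes. For $\eta\le1/4$, the test of Algorithm 1 with $\tau=l_1/2$ and $\Lambda=\ln(2k/\eta)$ is $(\eta,3)$-valid. It makes $O(n+k\sqrt{n\Lambda})$ probes in expectation. Both claims about Algorithm 1 follow from the proof of Theorem 3 applied to one feature.

The lower bound uses an inequality of Hadar, Liu, Polyanskiy, and Shayevitz. Two vectors in $\{\pm1\}^d$ are *$\kappa$-correlated* if their coordinate pairs are independent, each sign is uniform, and each pair has expected product $\kappa$.

**Proposition 2** ([16, Eq. (10)]). *Two parties hold $\kappa$-correlated vectors, share random coins, and exchange $B$ bits interactively. One party then outputs a bit, whose law is $P_\kappa$. Then $\mathrm{KL}(P_\kappa\|P_0)\le\kappa^2B$, with the divergence measured in nats.*

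The cited inequality bounds the divergence of the transcript together with one input by $\kappa^2$ times the information that the transcript carries about the inputs. The form above follows by conditioning on the shared coins and applying data processing.

### 4.2 Results

**Theorem 5.** *Let $C\ge1$ and $H=\min\{\ln(1/\eta),\,d/256\}$, where $\ln(1/0)=\infty$. Assume that $H\ge\max\{7,\ln k\}$ and $k\ge2C\sqrt{d/H}$. Every $(\eta,C)$-valid feature-wise rule makes*

$$\Omega\Bigl(\frac{k\sqrt{nH}}{CW}\Bigr)$$

*probes in expectation on some feature of some data set.*

*Proof.* Set

$$\rho=8\sqrt{H/d}\le\tfrac12,\qquad T=\lceil6C/\rho\rceil\le7C/\rho,\qquad P=\lfloor k/(2T)\rfloor.$$

Then $2T\le k$ and $P\ge k/(4T)$. For $q=1,\dots,P$, *period* $q$ consists of the steps $2T(q-1)<t\le2Tq$.

*Step 1: a solution path that takes a new direction in each period.* Fix $\mathbf z_1,\dots,\mathbf z_P\in\{\pm1\}^d$. Let $\zeta_t=\operatorname{dist}(t,2T\mathbb Z)/k$ for $0\le t\le2TP$, and let $\zeta_t=0$ afterwards. Define

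$$\alpha_t=1+t/k,\qquad\beta_t=\sqrt{2\alpha_t^2+20-\zeta_t^2},$$

$$\boldsymbol\psi_t=(\zeta_t\mathbf z_q,\,-\zeta_t\mathbf z_q,\,\beta_t\mathbf 1_d,\,-\beta_t\mathbf 1_d),\qquad\bar{\boldsymbol\theta}_t=(\alpha_t+14)\mathbf 1+\boldsymbol\psi_t.$$

Here $q$ is the period of $t$, which is immaterial when $\zeta_t=0$. The vector $\boldsymbol\psi_t$ is orthogonal to $\mathbf 1$ and $\mathbf y$, and $\|\boldsymbol\psi_t\|^2=n(\alpha_t^2+10)\le14n$. Since $\zeta_t\le1/2$, it holds that $4.5<\beta_t<6$. Hence $\bar{\boldsymbol\theta}_t\succcurlyeq\mathbf 0$ and $\mathbf y^\top\bar{\boldsymbol\theta}_t=0$.

In one step, $\zeta_t$ changes by at most $1/k$ and $\beta_t^2$ by at most $9/k$. So $\beta_t$ changes by at most $1/k$, and $\boldsymbol\psi_t$ moves by at most $\sqrt n/k$. Therefore $\|\boldsymbol\psi_{t'}-\boldsymbol\psi_t\|\le\sqrt n\,|\alpha_{t'}-\alpha_t|$ for all $t,t'$. With $\bar{\mathbf g}_t=s_t\mathbf 1-\bar{\boldsymbol\theta}_t=\alpha_t\mathbf 1-\boldsymbol\psi_t$, expansion gives

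$$\bar{\mathbf g}_t^\top(\bar{\boldsymbol\theta}_{t'}-\bar{\boldsymbol\theta}_t)=\tfrac12\|\boldsymbol\psi_{t'}-\boldsymbol\psi_t\|^2-\tfrac n2(\alpha_{t'}-\alpha_t)^2\le0,$$

$$\bar{\mathbf g}_t^\top\bar{\boldsymbol\theta}_{t'}=n\alpha_t(\alpha_{t'}+14)-\boldsymbol\psi_t^\top\boldsymbol\psi_{t'}\ge15n-14n>0.$$

Take the $k+1$ vectors $\bar{\mathbf g}_t/(\bar{\mathbf g}_t^\top\bar{\boldsymbol\theta}_t)$ as the signed features. The two displays show that every $\bar{\boldsymbol\theta}_{t'}$ is feasible. Moreover, every feasible $\boldsymbol\theta$ has $\bar{\mathbf g}_t^\top(\boldsymbol\theta-\bar{\boldsymbol\theta}_t)\le0$. Thus $\bar{\boldsymbol\theta}_t$ is the dual solution at $s_t$.

*Step 2: the tested feature.* For $\mathbf u\in\{\pm1\}^d$, add the signed feature

$$\mathbf f=\frac{k}{T\rho d}(\mathbf u,-\mathbf u,\mathbf 0,\mathbf 0).$$

The maximum of $|\mathbf f^\top\bar{\boldsymbol\theta}_t|$ over period $q$ is $2|\mathbf u^\top\mathbf z_q|/(\rho d)$, and the value outside the periods is zero. Call period $q$ *quiet* if $|\mathbf u^\top\mathbf z_q|\le\rho d/4$, and *loud* if $\mathbf u^\top\mathbf z_q>\rho d/2$.

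If all periods are quiet, then $|\mathbf f^\top\bar{\boldsymbol\theta}_t|\le1/2$ throughout, so adding $\mathbf f$ changes no dual solution. Since $l_1\le\sqrt n/k$, it holds that $Cl_1\|\mathbf f\|\le\sqrt8\,C/(T\rho)<1/2$. Condition 2 therefore applies.

Suppose instead that period $q$ is loud and all earlier periods are quiet. The first $t^*$ with $|\mathbf f^\top\bar{\boldsymbol\theta}_{t^*}|>1$ lies in period $q$, and the dual solutions before $t^*$ are unchanged. An optimal solution at $s_{t^*}$ with zero weight on $\mathbf f$ would also be optimal without $\mathbf f$. By Eq. (2), the dual solution would then be $\bar{\boldsymbol\theta}_{t^*}$, which is infeasible. Condition 1 therefore applies at $t^*$.

*Step 3: a communication protocol.* Suppose that the expected number of probes is at most $M$ on every such data set. Draw $\mathbf u,\mathbf z_1,\dots,\mathbf z_P$ independently and uniformly, and run the rule on $\mathbf f$ with the inputs $\bar{\boldsymbol\theta}_t$. Let $G$ be the event that all periods are quiet. Hoeffding's inequality gives

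$$\Pr[G^c]\le2Pe^{-\rho^2d/32}\le ke^{-2H}\le e^{-H}.$$

Let $M_q$ count the probes in period $q$. On $G$ the inputs are the true solutions, so some $q$ has $\mathbb E[M_q\mathbb 1_G]\le M/P$. Fix this $q$.

Alice holds $\mathbf u$ and Bob holds $\mathbf z_q$. Shared coins supply the seed and $\mathbf z_1,\dots,\mathbf z_{q-1}$. Alice builds the memory and simulates the earlier periods. Bob simulates period $q$. He records his own writes and obtains any other cell from Alice by exchanging $2W$ bits. He accepts if the period uses at most $4M/P$ probes and $\mathbf f$ is discarded throughout it. After truncation and padding, the protocol has a fixed length $B\le8WM/P$.

If the two inputs are independent, Markov's inequality and Condition 2 show that Bob accepts with probability

$$\pi_0\ge1-e^{-H}-\tfrac14-\tfrac14\ge\tfrac13.$$

If they are $\rho$-correlated, the earlier periods are still all quiet with probability at least $1-e^{-H}$. By Hoeffding's inequality, period $q$ fails to be loud with probability at most $e^{-\rho^2d/8}=e^{-8H}$. By Condition 1, Bob then accepts with probability

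$$\pi_\rho\le e^{-H}+e^{-8H}+\eta\le3e^{-H}.$$

*Step 4: the information bound.* As in [16], the correlation can be shifted with shared coins. Before running the protocol, replace each coordinate pair, independently with probability $\rho$, by two copies of a shared uniform sign. This turns correlation $\kappa$ into $\rho+(1-\rho)\kappa$. In particular, $0$ becomes $\rho$, and $\kappa=-\rho/(1-\rho)$ becomes $0$. For this $\kappa$, $|\kappa|\le2\rho$, and Proposition 2 yields

$$4\rho^2B\ge\mathrm{KL}\bigl(\mathrm{Ber}(\pi_0)\,\|\,\mathrm{Ber}(\pi_\rho)\bigr)\ge\pi_0\ln\frac1{\pi_\rho}-\ln2\ge\frac{H-\ln3}{3}-\ln2\ge\frac H6.$$

Hence $B\ge d/1536$, and

$$M\ge\frac{PB}{8W}=\Omega\Bigl(\frac{k\rho d}{CW}\Bigr)=\Omega\Bigl(\frac{k\sqrt{nH}}{CW}\Bigr).\qquad\square$$

For $C=3$ and in the range of Theorem 5, the optimal amortized cost per feature is therefore of order

$$\min\bigl\{n,\sqrt{n\ln(1/\eta)}\bigr\},$$

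up to the factor $W$. The rule of [1] attains the first term, and Algorithm 1 attains the second. The case $\eta=0$ also explains why Theorem 4 certifies its results after the solves rather than before them.

## 5 Conclusion

Rounding the center of the safe ball reduces the amortized cost of sequential screening from $O(N)$ to $\tilde O(m+n+\nu)$. For dense data, the gain is nearly $\sqrt n$. It can be taken as a shorter screening time or as a smaller radius, and in both cases the output can be certified exactly. Among online feature-wise rules, the cost is optimal up to the word size.

These results are theoretical and, like those of [1], assume exact reduced solves. Theorem 4(a) uses more solves than the original rule, and Theorem 4(b) relies on asymptotically fast matrix multiplication. Their effect on total training time in practice has not been measured.

## References

[1] Zhao, Z., Liu, J., Cox, J.: Accelerating model selection with safe screening for L₁-regularized L₂-SVM. In: ECML PKDD, LNCS 8726, 385–400 (2014)

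[2] El Ghaoui, L., Viallon, V., Rabbani, T.: Safe feature elimination in sparse supervised learning. Pacific Journal of Optimization 8, 667–698 (2012)

[3] Wang, J., Wonka, P., Ye, J.: Lasso screening rules via dual polytope projection. JMLR 16 (2015)

[4] Liu, J., Zhao, Z., Wang, J., Ye, J.: Safe screening with variational inequalities and its application to Lasso. In: ICML (2014)

[5] Ndiaye, E., Fercoq, O., Gramfort, A., Salmon, J.: Gap Safe screening rules for sparsity enforcing penalties. JMLR 18 (2017)

[6] Yamada, H., Yamada, M.: Dynamic Sasvi: Strong safe screening for norm-regularized least squares. In: NeurIPS (2021)

[7] Tran, T.-L., Elvira, C., Dang, H.-P., Herzet, C.: One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640 (2023)

[8] Wang, Y., Chen, X., Ramadge, P.J.: Feedback-controlled sequential Lasso screening. arXiv:1608.06010 (2016)

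[9] Larsson, J.: Look-ahead screening rules for the Lasso. arXiv:2105.05648 (2021)

[10] Dantas, C.F., Gribonval, R.: Stable safe screening and structured dictionaries for faster L1 regularization. arXiv:1812.06635 (2018)

[11] Schuchman, L.: Dither signals and their effect on quantization noise. IEEE Transactions on Communication Technology 12 (1964)

[12] O'Connor, P., Welling, M.: Sigma delta quantized networks. In: ICLR (2017)

[13] Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. In: NeurIPS (2019)

[14] van den Brand, J., Lee, Y.T., Sidford, A., Song, Z.: Solving tall dense linear programs in nearly linear time. In: STOC (2020)

[15] Le Gall, F., Urrutia, F.: Improved rectangular matrix multiplication using powers of the Coppersmith-Winograd tensor. In: SODA (2018). arXiv:1708.05622

[16] Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. In: STOC (2019). arXiv:1901.09100

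[17] Tibshirani, R., Bien, J., Friedman, J., Hastie, T., Simon, N., Taylor, J., Tibshirani, R.J.: Strong rules for discarding predictors in lasso-type problems. Journal of the Royal Statistical Society, Series B 74, 245–266 (2012)
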